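# Bootstrap Ensembles as Exact Posteriors: A Finite-Sample Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Bates estimate epistemic uncertainty by refitting a classifier under Dirichlet weights. They prove that the resulting mutual information agrees with the Bayesian one for large samples from a correctly specified, identifiable model. We ask which models need none of these conditions, and find that they are the models that are themselves weighted ensembles. For any members and any dataset, a bootstrap refit of the ensemble weights is an *exact* posterior sample, once a random set of observations has been deleted, one for each active member. The bootstrap mutual information is therefore an average of Bayesian mutual informations plus a remainder. After adding one pseudo-observation for each of the $M$ members, we bound this remainder with a dimension-free constant. We also show that the bootstrap and the full posterior never disagree by more than a factor of order $M^2$, which is sharp, and that a single determinant corrects the bootstrap exactly. Finally, among smooth binary classifiers on a finite input space, no other model has even first-order agreement under every misspecification.

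## 1 Introduction

The mutual information (MI) between a test label and the model parameters is a standard measure of epistemic uncertainty, but it is defined through a posterior. Jain and Bates [1] replace the posterior with maximum likelihood fits to randomly reweighted data. Their Theorem 3.2 shows that the ratio of the two MIs tends to one, and this is the basis of their account of deep ensembles.

They list three limitations of that theorem: it is asymptotic, it assumes correct specification, and it assumes identifiability. We ask whether some class of models escapes all three.

Such a class arises from ensembling itself. Take any $M$ classifiers, such as networks trained from different seeds, and fit the weights with which their predictions are averaged. The bootstrap fit has no closed form, yet its law can be written in terms of posteriors. Our contributions are:

- **An exact identity.** Given its active members and a randomly deleted set of observations, a bootstrap fit is a posterior sample (Theorem 1). This yields an exact correction of the bootstrap (Corollary 1).
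- **A dimension-free bound on the remainder.** The non-Bayesian part of the MI is controlled by the influence functions of the $M$ deleted points (Theorem 2).
- **A sharp guarantee for every dataset.** The worst-case factor between the two MIs is of order $M^2$, in both directions (Theorem 3).
- **A converse.** Agreement under arbitrary misspecification characterizes weighted ensembles (Theorem 4).

### 1.1 Illustration

Let $\theta$ be the weight on the first of two members. Suppose that observation $i<N$ has likelihood $v_i(\theta)=a_i\theta+b_i(1-\theta)$ with $a_i>b_i$, that $v_1(\theta)=\theta$, and that $v_N(\theta)=1-\theta$. Give the observations independent standard exponential weights $w_i$. The fit $\hat\theta$ is at most $\theta$ exactly when the weighted score at $\theta$ is nonpositive. Hence

$$
\mathbb P(\hat\theta\le\theta)=\mathbb P\Big(w_N\ge(1-\theta)\sum_{i<N}\frac{w_i(a_i-b_i)}{v_i(\theta)}\Big)=\prod_{i<N}\frac{v_i(\theta)}{a_i}.
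$$

Differentiating gives a positive sum of terms, each proportional to the likelihood with two observations left out. The bootstrap law is thus a mixture of leave-two-out posteriors. This calculation depends on the special data, but the conclusion does not.

## 2 Background

**Mutual information.** Fix a test input $x$ and write $p=(p_\theta(k\mid x))_{k\le K}$. For a law $\nu$ of $\theta$, put

$$
\mathrm I[\nu]=\mathrm H(\mathbb E_\nu p)-\mathbb E_\nu\mathrm H(p),
$$

where $\mathrm H$ is Shannon entropy. When $\nu$ is the posterior, we call this $\mathrm I_{\rm Bayes}$.

**Dirichlet bootstrap.** Draw $\xi\sim\mathrm{Dir}(1,\dots,1)$ and let $\hat\theta$ maximize $\sum_i\xi_i\log p_\theta(Y_i\mid X_i)$ [2, 3]. The estimator of [1], with infinitely many refits, is $\mathrm I_b=\mathrm I[\text{law of }\hat\theta]$.

**Weighted ensembles.** Given classifiers $q_1,\dots,q_M$, let $p_\theta=\sum_j\theta_jq_j$, with $\theta$ in the simplex $\Delta$. Fitting $\theta$ by likelihood is a form of stacking [4].

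## 3 Algorithm and Theoretical Results

### 3.1 Problem Setup

The $N$ observations are fixed and arbitrary. Let $L_{ij}=q_j(Y_i\mid X_i)$, let $L_i$ be the $i$th row written as a column vector, and put $v_i(\theta)=L_i^\top\theta$. We assume only that no row is zero. In particular, $M$ may exceed $N$ and the members may be linearly dependent. Ties between maximizers are broken by taking the lexicographically largest. Classes to which every member gives probability zero at $x$ are dropped.

For $A\subseteq[M]$ and $S\subseteq[N]$, let $\mu_{A,S}$ have density proportional to $\prod_{i\notin S}v_i(\theta)$ on the face of $\Delta$ spanned by $A$. It is the posterior for the sub-ensemble $A$, under a uniform prior, with the observations in $S$ deleted. Throughout, $c$ and $C$ are positive universal constants.

### 3.2 Bootstrap Fits Are Posterior Samples

**Theorem 1.** *Let $A$ be the support of $\hat\theta$. Given $\xi$, draw $S\subseteq[N]$ with $|S|=|A|$ according to*

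$$
\mathbb P(S\mid\xi)\ \propto\ \det(L_{S,A})^2\prod_{i\in S}\frac{\xi_i}{v_i(\hat\theta)^2}.\tag{1}
$$

*Then the conditional law of $\hat\theta$ given $(A,S)$ is exactly $\mu_{A,S}$. Consequently, at every test input,*

$$
\mathrm I_b=\underbrace{\mathbb E\,\mathrm I[\mu_{A,S}]}_{\text{Bayesian}}+\underbrace{\mathrm I(Y_{\rm test};A,S)}_{\text{remainder}}.\tag{2}
$$

**Proof Sketch:** Factor each weight as $\xi_i=r_iv_i(\hat\theta)$. The optimality conditions then constrain $r$ alone. The Jacobian of this factorization is the likelihood times a determinant, and each term in the Cauchy–Binet expansion of the determinant cancels $|A|$ likelihood factors. See Appendix A.2.

Conditioning on the selected members does not truncate the posterior, because the selection depends only on $r$. The identity also supports the preference in [1] for Dirichlet weights. Under multinomial weights the law of $\hat\theta$ is discrete, so it cannot contain a posterior on a nontrivial face.

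### 3.3 Adding the Prior

The bootstrap above has no prior. If one member is best on every observation, then $\mathrm I_b=0$ although $\mathrm I_{\rm Bayes}$ may be positive. **For the rest of Sections 3.3–3.5** we therefore append $M$ pseudo-observations, with rows $e_1,\dots,e_M$, to the $n$ real observations. Thus $N=n+M$, and the pseudo-observations are reweighted like all the others.

Now $A=[M]$ always, and we write $\mu_S$ for $\mu_{[M],S}$. If $S_0$ is the set of pseudo-observations, then $\mu_{S_0}$ is the posterior given all the real data under the uniform prior. We take $\mathrm I_{\rm Bayes}=\mathrm I[\mu_{S_0}]$.

**Corollary 1.** *Let $H=\sum_i\xi_iL_iL_i^\top/v_i(\hat\theta)^2$. For any prior density $\pi$, reweighting the law of $\hat\theta$ by*

$$
\frac{\pi(\hat\theta)}{\det H\ \prod_j\hat\theta_j}\tag{3}
$$

*and normalizing gives exactly the posterior under $\pi$ given the $n$ real observations.*

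> **Algorithm 1: Bayesian MI from bootstrap refits**
> 1. Draw $\xi\sim\mathrm{Dir}(1,\dots,1)$, compute $\hat\theta$, and record the weight (3).
> 2. Repeat independently.
> 3. Return the MI of the weighted empirical distribution of the fits.

By the law of large numbers, the output converges to the Bayesian MI under $\pi$ as the number of refits grows, for every fixed $n$.

### 3.4 The Size of the Remainder

Let $\mathrm{IF}_{ik}$ be the influence of observation $i$ on class $k$, that is, the derivative of $p_{\hat\theta}(k\mid x)$ along $(1-\epsilon)\xi+\epsilon e_i$ at $\epsilon=0$. Define

$$
\sigma_k^2=\frac1N\,\mathbb E\sum_{i=1}^N\xi_i\,\mathrm{IF}_{ik}^2,\qquad
\beta_k=\frac1{N^2}\,\mathbb E\sum_{i\in S}\mathrm{IF}_{ik}^2 .
$$

Here $\sigma_k^2$ is the delta-method variance averaged over refits. It is the finite-sample counterpart of the Fisher term in [1, Theorem 3.1].

**Theorem 2.** *For every dataset, test input and class,*

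$$
\sigma_k^2-3\beta_k\ \le\ \mathbb E\operatorname{Var}_{\mu_S}(p_k)\ \le\ \operatorname{Var}_{\rm boot}(p_k)\ \le\ \sigma_k^2 .
$$

*Hence*

$$
0\le \mathrm I_b-\mathbb E\,\mathrm I[\mu_S]\le 3\sum_k\frac{\beta_k}{\mathbb E_{\rm boot}\,p_k}.
$$

**Proof Sketch:** The upper bound is a Poincaré inequality in the weights. The lower bound is a Cramér–Rao inequality for $\mu_S$. Both are tight up to the Hessian of the prediction in the weights, and the squared norm of that Hessian is twice the variance of the total influence of $S$. See Appendix A.3.

To read the bound, let $\lambda_i=L_i^\top H^{-1}L_i/v_i(\hat\theta)^2$. Then $\mathbb P(i\in S\mid\xi)=\xi_i\lambda_i$ and $\sum_i\xi_i\lambda_i=M$. If every $\lambda_i$ is of order $M$, then $\beta_k/\sigma_k^2$ is of order $M/N$, with no further dependence on the dimension.

### 3.5 Comparison with the Full Posterior

Let $\delta=\max_j\operatorname{sd}(\theta_j)/\mathbb E\theta_j$, computed under the posterior $\mu_{S_0}$.

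**Theorem 3.**

*(a) For all members, all datasets of any size and all test inputs,*

$$
\frac{\mathrm I_{\rm Bayes}}{CM^2}\ \le\ \mathrm I_b\ \le\ CM^2\,\mathrm I_{\rm Bayes}.
$$

*For every $M\ge4$, each inequality is attained up to a universal constant.*

*(b) If $M\delta\le c$, then $|\mathrm I_b-\mathrm I_{\rm Bayes}|\le CM\delta\,\mathrm I_{\rm Bayes}$ at every test input.*

**Proof Sketch:** Every $\mu_S$ is log-concave, and deleting $M$ linear factors changes the width of a suitable likelihood level set by at most a constant factor. For (b), we interpolate between $\mu_{S_0}$ and $\mu_S$. See Appendix A.4, and Section 4 for sharpness.

For fixed $M$, we have $\delta\to0$ along any data sequence whose posterior concentrates at an interior point. Part (b) then gives the conclusion of [1, Theorem 3.2] uniformly in the test input, with no assumption on how the data arose. Part (a) also covers boundary optima, redundant members and very small samples.

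### 3.6 A Converse

Now let the input space be finite. Let $\theta\mapsto p_\theta$ be any smooth embedding of a connected open set $\Theta\subseteq\mathbb R^d$ into the positive conditional distributions. Call a law $Q$ of $(X,Y)$ *regular* if $\mathbb E_Q\log p_\theta(Y\mid X)$ has a unique maximizer, with negative definite Hessian $-J$. At that maximizer, let $V$ be the covariance of the score and $F_x$ the Fisher information of a label at $x$.

Under the usual conditions, the asymptotic covariances of the posterior and the bootstrap are $J^{-1}/n$ and $J^{-1}VJ^{-1}/n$ [5, 6]. The corresponding first-order MIs are

$$
\frac{\operatorname{tr}(F_xJ^{-1})}{2n}\qquad\text{and}\qquad\frac{\operatorname{tr}(F_xJ^{-1}VJ^{-1})}{2n}.\tag{4}
$$

**Theorem 4.** *The following are equivalent:*

1. *The model is a relatively open subset of the weighted ensembles of finitely many classifiers.*
2. *$V=J$ for every regular $Q$.*

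*For $K=2$, they are also equivalent to:*

3. *The two quantities in (4) agree for every regular $Q$ and every $x$.*

**Proof Sketch:** Small perturbations of a well-specified $Q$ probe every direction in which the model could curve, and agreement forces all this curvature to vanish. See Appendix A.5.

## 4 Extremal Examples

This section proves the sharpness claim of Theorem 3(a). Use a binary test input with $p_1=\frac12+\frac14(\theta_1-\theta_2)$. Since $p_1\in[\frac14,\frac34]$, every $\mathrm I[\nu]$ is within universal constants of $\operatorname{Var}_\nu(\theta_1-\theta_2)$.

### 4.1 Imposing Constraints with Data

Take linear functions $\gamma_1,\dots,\gamma_s$, bounded by $\frac14$ on $\Delta$, with independent gradients along $\Delta$. Suppose their common zero set $Z\subseteq\Delta$ meets the interior. For each $\gamma$, add an input at which the ensemble predicts $\frac12+\gamma(\theta)$, and observe each label there $T$ times.

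As $T\to\infty$, the factors $(\frac14-\gamma^2)^T$ make the posterior converge weakly to its restriction to $Z$.

For the bootstrap, use exponential weights and hold those of the other observations fixed. The new terms are $G\log(\frac12+\gamma)+G'\log(\frac12-\gamma)$, where $G/T$ and $G'/T$ tend to one. They are maximized at values of $\gamma$ tending to zero. Let $\theta^*$ maximize the remaining objective on $Z$, and compare $\hat\theta$ with points that attain those values and tend to $\theta^*$. The comparison shows that $\gamma(\hat\theta)\to0$, and that every limit point of $\hat\theta$ is as good as $\theta^*$. By strict concavity, $\hat\theta\to\theta^*$.

MI is weakly continuous, so it suffices to compute on $Z$.

### 4.2 The Two Datasets

**Overconfidence.** Impose $\theta_3=\dots=\theta_M$ and add no other data. The vector $(\theta_1,\theta_2,1-\theta_1-\theta_2)$ is $\mathrm{Dir}(1,1,1)$ under the posterior and $\mathrm{Dir}(1,1,M-2)$ under the bootstrap. The variances of $\theta_1-\theta_2$ are $1/6$ and $2/(M(M+1))$ respectively.

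**Underconfidence.** Impose $\theta_3=\dots=\theta_{M-1}=\theta_1+\theta_2$, and add $M$ observations with likelihood $\theta_M$. Put $s=1-\theta_M$ and $U=\theta_1/(\theta_1+\theta_2)$, so that $\theta_1-\theta_2=s(2U-1)/(M-2)$.

Under both laws, $U$ is uniform and independent of $s$. The law of $s$ is $\mathrm{Beta}(2,M+1)$ under the posterior and $\mathrm{Beta}(M-1,M+1)$ under the bootstrap. The ratio of bootstrap to posterior variance is therefore

$$
\frac{M-1}{2(2M+1)}\cdot\frac{(M+3)(M+4)}6\asymp M^2 .
$$

## 5 Related Work

### 5.1 Bootstrap and Posterior

Rubin [2] showed that the Dirichlet bootstrap is an exact posterior in the unrestricted multinomial model, which is a special case of Theorem 1. Newton and Raftery [3] introduced the weighted likelihood bootstrap and established asymptotic agreement with the posterior. Newton's thesis [7] identifies an effective prior, exactly or approximately, in particular models. We know the thesis only from its abstract and later accounts, so other special cases of Theorem 1 may appear there.

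Lyddon, Holmes and Walker [6] treat misspecification asymptotically, and they interpret the bootstrap as a nonparametric posterior for a functional. Our identity concerns the posterior of the parametric model itself. Random weights on prior terms appear in [8].

### 5.2 Geometry of Mixture Likelihoods

The optimality conditions we use are those of Lindsay [9]. Alexandr [10] showed that, in a linear model, the weight vectors leading to a given interior fit form a coordinatewise rescaling of one polytope. This is the factorization $\xi=r\circ v$. Our new step is to carry the Dirichlet measure through it and recognize the terms as posteriors. The implication $1\Rightarrow2$ in Theorem 4 is a classical property of mixture families.

### 5.3 Determinants and Reweighting

The distribution (1) is volume sampling, a determinantal process [11]. Correcting randomized optimizers by a Jacobian is the idea behind randomize-then-optimize [12]. In [3], the bootstrap is corrected by importance sampling with an estimated density. Corollary 1 needs no density estimate.

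## 6 Discussion

### 6.1 Limitations

The members may be arbitrary networks, but only their mixing weights are refitted. Theorem 4 indicates that this restriction is inherent in any statement free of distributional assumptions. The identities hold however the members were obtained, although their Bayesian interpretation presumes members trained on separate data. Theorems 2 and 3 require the pseudo-observations. We give no variance bound for Algorithm 1 and report no experiments.

### 6.2 Future Directions

Theorem 2 shows that the remainder is small when leverages are small. We do not know whether, with pseudo-observations, it is always at most a universal constant times the Bayesian term in (2).

## 7 Conclusion

For weighted ensembles, the agreement between bootstrap and Bayesian epistemic uncertainty comes from an identity that holds on every dataset. Reweighting the data is the same as deleting one observation per active member and sampling from the posterior.

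## A Proofs

### A.1 Notation

Write $\xi=w/\rho$, where the $w_i$ are independent standard exponentials and $\rho=\sum_iw_i$. Then $\rho\sim\mathrm{Gamma}(N)$ is independent of $\xi$. The vector $t=\rho\hat\theta$ maximizes

$$
\sum_iw_i\log v_i(t)-\sum_jt_j\qquad\text{over }t\ge0 .
$$

With $r_i=w_i/v_i(t)$, the necessary and sufficient conditions for a maximum are

$$
L^\top r\le\mathbf 1,\quad\text{with equality on the support of }t.\tag{5}
$$

For a bounded random variable $p\ge0$ with mean $m>0$, let $\operatorname{Ent}(p)=\mathbb E[p\log(p/m)]$. Then $\mathrm I[\nu]=\sum_k\operatorname{Ent}_\nu(p_k)$. For every $m'>0$,

$$
\frac{(\mathbb E|p-m|)^2}{2m}\le\operatorname{Ent}(p)\le\mathbb E\Big[p\log\frac p{m'}-p+m'\Big]\le\frac{\mathbb E(p-m')^2}{m'}.\tag{6}
$$

The first inequality is Pinsker's. The middle expression is minimized at $m'=m$, and the last inequality uses $\log z\le z-1$.

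### A.2 Theorem 1 and Corollary 1

**Ties.** By strict concavity, all maximizers have the same vector $L\theta$. A maximizer $\theta$ is lexicographically largest exactly when there is no lexicographically positive $z$ with $Lz=0$, $\mathbf 1^\top z=0$, and $z_j\ge0$ off the support of $\theta$. This condition depends only on the support.

Fix a set $A$ that occurs as the support of $\hat\theta$, and let $m=|A|$. Write $L_A$ for the corresponding columns. If $L_Az=0$, then (5) gives $\mathbf 1^\top z=r^\top L_Az=0$. Applying the tie condition to $\pm z$ forces $z=0$. Thus $L_A$ has rank $m$, and (1) is well defined.

**Change of variables.** Let

$$
R_A=\{r>0:\ L_A^\top r=\mathbf 1,\ L^\top r\le\mathbf 1\}.
$$

This set is bounded because no row of $L$ is zero. By (5) and the previous step, the map

$$
(t,r)\mapsto w=r\circ L_At
$$

is a bijection from $(0,\infty)^A\times R_A$ onto the set of weights whose fit has support $A$. Here $\circ$ is the coordinatewise product.

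Give $R_A$ the Lebesgue measure of the affine space $\{L_A^\top r=\mathbf 1\}$. Let the columns of $O$ be an orthonormal basis of $\ker L_A^\top$, and put $D=\operatorname{diag}(r_i/v_i)$. The Jacobian is

$$
\big|\det[\operatorname{diag}(r)L_A,\ \operatorname{diag}(v)O]\big|=\prod_iv_i\cdot\big|\det[DL_A,\ O]\big| .
$$

The matrix $[L_A,O]^\top[DL_A,O]$ is block triangular, with diagonal blocks $L_A^\top DL_A$ and the identity. So the Jacobian is $\prod_iv_i\cdot\det(L_A^\top DL_A)$ times a constant depending only on $L_A$.

Also $\sum_iw_i=r^\top L_At=\sum_jt_j$. By Cauchy–Binet, the density of $(t,r)$ on this event is proportional to

$$
e^{-\sum_jt_j}\prod_iv_i(t)\,\det(L_A^\top DL_A)
=\sum_{|S|=m}\det(L_{S,A})^2\prod_{i\in S}r_i\cdot e^{-\sum_jt_j}\prod_{i\notin S}v_i(t).\tag{7}
$$

**Conclusion.** For fixed $w$, the summands in (7) are proportional to the probabilities (1). Each summand is therefore, up to the same constant, the joint density of $(t,r,S)$. Given $(A,S)$, it factors into a function of $r$ and a function of $t$.

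Substituting $t=\rho\theta$ shows that $\rho$, $\hat\theta$ and $r$ are conditionally independent, with $\hat\theta\sim\mu_{A,S}$. Equation (2) follows by adding and subtracting $\mathbb E\,\mathrm H(\mathbb E[p\mid A,S])$.

For Corollary 1, the left side of (7) shows that $(\hat\theta,r)$ has density proportional to $\prod_{i\le N}v_i(\theta)\det H$ on $\Delta\times R_{[M]}$. Multiplying by (3) leaves $\pi(\theta)\prod_{i\le n}v_i(\theta)$. This does not depend on $r$, and $R_{[M]}$ has finite measure. ∎

### A.3 Theorem 2

Fix a class, drop its index, and let $\bar p=\mathbb E_{\rm boot}\,p$. Put $\ell_j=q_j(k\mid x)-\bar p$ and

$$
F(w)=\ell^\top t=\rho(p-\bar p).
$$

**Step 1: derivatives.** Define

$$
a_i=L_i/v_i(t),\quad H_w=\sum_iw_ia_ia_i^\top,\quad G_{ij}=a_i^\top H_w^{-1}a_j,\quad \Pi_{ij}=\sqrt{w_iw_j}\,G_{ij}.
$$

The matrix $\Pi$ is an orthogonal projection of rank $M$. Differentiating $\sum_iw_ia_i=\mathbf 1$ gives $\partial_jt=H_w^{-1}a_j$ and $\partial_ja_i=-G_{ij}a_i$. Hence

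$$
u_i:=\partial_iF=a_i^\top H_w^{-1}\ell=\mathrm{IF}_i+p-\bar p,
$$

$$
\partial_{ij}F=-G_{ij}(u_i+u_j)+2\sum_lw_lG_{il}G_{lj}u_l .
$$

With $U=\operatorname{diag}(u)$ and $\Pi^\perp=I-\Pi$, the second formula reads

$$
\big(\sqrt{w_iw_j}\,\partial_{ij}F\big)_{ij}=-(\Pi^\perp U\Pi+\Pi U\Pi^\perp).\tag{8}
$$

This matrix has trace zero. Its squared Frobenius norm is $2B$, where $B=\operatorname{tr}(U^2\Pi)-\operatorname{tr}(U\Pi U\Pi)$.

Given $w$, (1) says that $S$ has probability $\det\Pi_{S,S}$. Therefore $\mathbb P(i\in S\mid w)=\Pi_{ii}$ and $\mathbb P(i,j\in S\mid w)=\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2$ for $i\ne j$ [11]. So

$$
Z=\sum_{i\in S}u_i-\sum_i\Pi_{ii}u_i
$$

has conditional mean zero and conditional variance $B$. Since $|S|=M$, this variance is unchanged when $u_i$ is replaced by $\mathrm{IF}_i$. Dropping the second trace, which is nonnegative, gives $\mathbb EB\le N^2\beta$.

**Step 2: integrability.** Jacobi's formula [13] states that

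$$
DL(L^\top DL)^{-1}\ell=\sum_S\mathbb P(S\mid w)\,y^S,
$$

where $y^S$ is the solution of $L^\top y=\ell$ supported on $S$. The left side is $(r_iu_i)_i$. Thus $|u_i|\le C_L\Pi_{ii}/r_i$, where $C_L$ depends only on $L$ and $\ell$.

By (7), $\mathbb E[\Pi_{ii}/r_i]=\mathbb E[\mathbf 1\{i\in S\}/r_i]$ is finite. Since $u_i$ is independent of $\rho$, also $\mathbb E[|u_i|e^{\rho/4}]<\infty$. Finally, $|F|$ and $|w_iu_i|$ are bounded by constant multiples of $\rho$, so

$$
\mathcal E:=\mathbb E\sum_iw_iu_i^2<\infty .
$$

**Step 3: Laguerre expansion.** For a $C^1$ function $\phi$ on the open orthant,

$$
\mathbb E[w_i\partial_i\phi]=\mathbb E[(w_i-1)\phi]\tag{9}
$$

whenever $w_i\partial_i\phi$ and $(1+w_i)\phi$ are integrable. Indeed, along almost every line in direction $i$, the function $w_i\phi e^{-w_i}$ has limits at both ends, and integrability forces them to be zero.

Let $\mathcal L=\sum_i\big(w_i\partial_i^2+(1-w_i)\partial_i\big)$. Let $P_\alpha$ be the orthonormal product Laguerre polynomials, so that $\mathcal LP_\alpha=-|\alpha|P_\alpha$. Put $c_\alpha=\mathbb E[FP_\alpha]$. By (9),

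$$
\mathbb E[w_i\,\partial_iF\,\partial_iP_\alpha]=\alpha_ic_\alpha .
$$

The same formula with $F$ replaced by another Laguerre polynomial shows that the $\partial_iP_\alpha$ are orthogonal for the weight $w_i$, with squared norms $\alpha_i$. Bessel's inequality gives

$$
\operatorname{Var}F\le\sum_\alpha|\alpha|c_\alpha^2\le\mathcal E.\tag{10}
$$

If $\beta=\infty$, nothing more is needed from this step, so assume $\beta<\infty$. By (8), each $\sqrt{w_iw_j}\,\partial_{ij}F$ is square integrable. Further applications of (9) give

$$
\mathbb E[w_iw_j\,\partial_{ij}F\,\partial_{ij}P_\alpha]=\alpha_i(\alpha_j-\mathbf 1\{i=j\})c_\alpha,
$$

$$
\mathbb E[P_\alpha\mathcal LF]=-|\alpha|c_\alpha,\qquad \mathbb E[F\mathcal LF]=-\mathcal E .
$$

Bessel's inequality and (8) now yield $\sum_\alpha|\alpha|(|\alpha|-1)c_\alpha^2\le2\,\mathbb EB$.

The zero trace in (8) and Euler's identity $\sum_iw_iu_i=F$ give $\mathcal LF=\sum_iu_i-F$. A function integrable against $e^{\rho/4}$ is determined by its Laguerre coefficients. Hence $\mathcal LF\in L^2$, and

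$$
\mathbb E(\mathcal LF)^2=\sum_\alpha|\alpha|^2c_\alpha^2\le\mathcal E+2\,\mathbb EB .
$$

Thus $g=Z-\mathcal LF$ satisfies

$$
\mathbb E[Fg]=\mathcal E,\qquad \mathbb Eg^2\le\mathcal E+3\,\mathbb EB.\tag{11}
$$

**Step 4: $\mathbb E[g\mid S]=0$.** Fix $S$ and $r$. By (7), $t$ has density proportional to $f(t)=e^{-\sum_jt_j}\prod_{i\notin S}v_i(t)$.

Consider the vector field $h(t)=H_w^{-1}\ell$, where $H_w=\sum_ir_iL_iL_i^\top/v_i(t)$. Its derivative is $H_w^{-1}\sum_iw_iu_ia_ia_i^\top$, so $\operatorname{div}h=\sum_i\Pi_{ii}u_i$. Also $\mathbf 1^\top h=\sum_iw_iu_i=F$. Therefore

$$
\frac{\operatorname{div}(fh)}f=\sum_i\Pi_{ii}u_i+\sum_{i\notin S}u_i-F=-g .
$$

For fixed $r$, the $u_i$ are bounded by Step 2. The pseudo-observations give $h_j=t_ju_{n+j}$, so there is no flux through the boundary of the orthant or at infinity. The divergence theorem proves the claim.

**Step 5: conclusion.** By Step 4 and (11),

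$$
\mathbb E\operatorname{Var}(F\mid S)\ge2\,\mathbb E\big[(F-\mathbb E[F\mid S])g\big]-\mathbb Eg^2\ge\mathcal E-3N^2\beta.\tag{12}
$$

We have $\sum_i\xi_i\mathrm{IF}_i=0$, and $\rho$ is independent of $(\xi,S)$. Consequently

$$
\mathcal E=N^2\sigma^2+N\operatorname{Var}p,\qquad \operatorname{Var}F=N(N+1)\operatorname{Var}p,
$$

$$
\mathbb E\operatorname{Var}(F\mid S)=N^2\,\mathbb E\operatorname{Var}(p\mid S)+N\operatorname{Var}p .
$$

Substituting into (10) and (12) gives the outer inequalities of the theorem. The middle one is the law of total variance.

It follows that $\operatorname{Var}(\mathbb E[p_k\mid S])\le3\beta_k$. The remainder in (2) equals $\sum_k\operatorname{Ent}(\mathbb E[p_k\mid S])$, so (6) completes the proof. ∎

### A.4 Theorem 3

**Part (a).** Fix $S$ with $|S|=M$. Put

$$
U=-\sum_{i\notin S}\log v_i,\qquad U_*=-\sum_{i\le N}\log v_i=U-M\log h,
$$

where $h=(\prod_{i\in S}v_i)^{1/M}$ is concave. Let $a$ minimize $U$ and let $b$ minimize $U_*$. Define

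$$
\mathcal K(s)=\{U\le U(a)+sM\},\qquad \mathcal K_*(s)=\{U_*\le U_*(b)+sM\}.
$$

For $s\ge1$, convexity places each of these sets inside the $s$-fold dilation, about its minimizer, of the corresponding set with $s=1$. For a class probability $p$, let $W_S$ and $W$ be its oscillations on $\mathcal K(1)$ and $\mathcal K_*(1)$. Note that $W$ and $b$ do not depend on $S$.

*Step 1: $b\in\mathcal K(1)$ and $W/4\le W_S\le4W$.* Use optimality of $b$ along the segment towards $\theta$, together with convexity of $U$ and concavity of $h$. This gives

$$
U(\theta)-U(b)\ge M(y-1),\qquad y=h(\theta)/h(b).
$$

Taking $\theta=a$ shows that $b\in\mathcal K(1)$.

If $\theta\in\mathcal K_*(1)$, then also $U(\theta)-U(b)\le M(1+\log y)$. The two inequalities force $y<4$, so $\theta\in\mathcal K(4)$ and $W\le4W_S$.

If $\theta\in\mathcal K(1)$, then at the midpoint of $\theta$ and $b$ we have $U\le U(b)+M/2$ and $h\ge h(b)/2$. The midpoint therefore lies in $\mathcal K_*(2)$, and $W_S\le4W$.

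*Step 2: $\mathbb E_{\mu_S}(p-p(b))^2\le CW^2$.* Convexity gives

$$
U\big(\tfrac{\theta+a}2\big)-U(a)\le\tfrac12\big(U(\theta)-U(a)\big).
$$

Changing variables yields $\mathbb E_{\mu_S}e^{(U-U(a))/2}\le2^{M-1}$, so $\mu_S(\mathcal K(s)^c)\le2^Me^{-sM/2}$. On $\mathcal K(s)$ with $s\ge1$, we have $|p-p(b)|\le2sW_S$. Integrating the tail proves the claim.

*Step 3: $\mathbb E_{\mu_S}|p-m_S|\ge W/(64M)$, where $m_S=\mathbb E_{\mu_S}p$.* Choose $\theta'\in\mathcal K(1)$ with $|p(\theta')-m_S|\ge W_S/2$. Put $\epsilon=1/(2M)$ and $T\theta=(1-\epsilon)\theta+\epsilon\theta'$. Then $U(T\theta)\le U(\theta)+\frac12$. Restricting the integral to $T\Delta$ and applying Jensen's inequality gives

$$
\mathbb E|p-m_S|\ge(1-\epsilon)^{M-1}e^{-1/2}\,\mathbb E|p(T\theta)-m_S|\ge\frac\epsilon4\,|p(\theta')-m_S|\ge\frac{W_S}{16M}.
$$

*Step 4.* Restore the class index and put $\Gamma_S=\sum_kW_k^2/m_{S,k}$. Step 3 and (6) give $\mathrm I[\mu_S]\ge c\,\Gamma_S/M^2$.

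By Step 2, $\mathbb E_{\mu_{S'}}(p_k-m_{S,k})^2\le CW_k^2$ for all $S,S'$. So (6) gives $\mathrm I[\nu]\le C\,\Gamma_S$ for every mixture $\nu$ of the measures $\mu_{S'}$. Hence

$$
\mathrm I[\nu]\le CM^2\,\mathrm I[\mu_S]\qquad\text{for every such }\nu\text{ and every }S .
$$

By Theorem 1 we may take $\nu$ to be the bootstrap law, and $S=S_0$ gives the upper bound. For the lower bound, take $\nu=\mu_{S_0}$, average over $S$, and use (2).

**Part (b).** A log-concave density on $\mathbb R$ with mean $m$ and standard deviation $\tau$ is at most $(C/\tau)e^{-c|z-m|/\tau}$ [14]. For a nonnegative variable $z$ with such a density, integrating this bound gives

$$
\mathbb E(z-m)^4\le C\tau^4,\qquad \mathbb E|z-m|\ge c\tau,\qquad \tau\le Cm,\qquad \mathbb E\log^2(z/m)\le C\tau^2/m^2.\tag{13}
$$

Let $\nu_s\propto e^{s\Phi}\mu_{S_0}$ for $0\le s\le1$, where

$$
\Phi=\sum_{i\in S_0}\log v_i-\sum_{i\in S}\log v_i .
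$$

Each $v_i$ has an exponent in $[0,1]$ under $\nu_s$, so $\nu_s$ and its linear images are log-concave. Moreover $\nu_1=\mu_S$.

Let $\delta_s$ be the analogue of $\delta$ under $\nu_s$. Every $v_i$ is a nonnegative combination of the $\theta_j$, so $\operatorname{sd}(v_i)\le\delta_s\mathbb Ev_i$. By (13), $\operatorname{sd}(\Phi)\le CM\delta_s$.

Let $p$ be a nonconstant, nonnegative linear function, with mean $m$ and variance $\tau^2$ under $\nu_s$. The derivatives in $s$ of $m$, $\tau^2$ and $\operatorname{Ent}(p)$ are the covariances of $\Phi$ with

$$
p,\qquad (p-m)^2,\qquad p\log(p/m)-p+m,
$$

respectively. The last function lies between $0$ and $(p-m)^2/m$. Also $\tau^2/m\le C\operatorname{Ent}(p)$, by (6) and (13). Cauchy–Schwarz therefore gives

$$
|m'|\le CM\delta_s\tau,\qquad |(\log\tau)'|+|(\log\operatorname{Ent}(p))'|\le CM\delta_s .
$$

Applying these bounds to $p=\theta_j$ shows that $1/\delta_s$ is $CM$-Lipschitz. So $\delta_s\le2\delta$ on $[0,1]$ when $M\delta\le c$. Applying them to the class probabilities and integrating gives

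$$
|\mathrm I[\mu_S]-\mathrm I_{\rm Bayes}|\le CM\delta\,\mathrm I_{\rm Bayes},\qquad
\sum_k\frac{(m_{S,k}-m_{S_0,k})^2}{m_{S_0,k}}\le CM^2\delta^2\,\mathrm I_{\rm Bayes}.
$$

By (6), the expectation of the second sum bounds the remainder in (2). This proves (b). ∎

### A.5 Theorem 4

At any critical point,

$$
V-J=\mathbb E_Q[\nabla^2p_\theta/p_\theta],
$$

and both sides transform as tensors under reparametrization. Under statement 1, we can use affine coordinates, in which $\nabla^2p_\theta=0$. So $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

**Perturbations.** Fix $\theta$, a positive input law $\eta$, and a function $\gamma$ with $\sum_{x,y}\gamma(x,y)\nabla p_\theta(y\mid x)=0$. Define

$$
Q_\epsilon(x,y)\propto\big(\eta(x)+\epsilon\gamma(x,y)\big)p_\theta(y\mid x),\qquad
B_\gamma=\sum_{x,y}\gamma(x,y)\nabla^2p_\theta(y\mid x).
$$

The expected score at $\theta$ vanishes under $Q_\epsilon$, and $V-J$ is $\epsilon B_\gamma$ divided by a normalizer that tends to one.

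The law $Q_\epsilon$ is regular for small $\epsilon$. Indeed, the conditional distributions with expected log-likelihood at least that of $p_\theta$ shrink to $p_\theta$ as $\epsilon\to0$. Since the model is embedded, any competing parameter lies in a small ball about $\theta$. On that ball the objective is strictly concave.

**$2\Rightarrow1$.** Statement 2 gives $B_\gamma=0$ for every such $\gamma$. Thus all second derivatives of $p_\theta$ lie in the span of the first derivatives, and this span is constant on the connected set $\Theta$. The model is therefore open in a $d$-dimensional affine space. The conditional distributions in that space form a polytope, whose vertices serve as the members.

**$3\Rightarrow1$ for $K=2$.** Write $g_x=p_\theta(1\mid x)$, so that $F_x=\nabla g_x\nabla g_x^\top/(g_x(1-g_x))$. Let $F_\eta=\sum_x\eta(x)F_x$. Apply statement 3 to $Q_\epsilon$, divide by $\epsilon$, and let $\epsilon\to0$. We obtain

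$$
\nabla g_x^\top F_\eta^{-1}B_\gamma F_\eta^{-1}\nabla g_x=0.\tag{14}
$$

By continuity and homogeneity, (14) holds for every nonnegative $\eta$ with $F_\eta$ invertible.

Near any parameter, choose $x_1,\dots,x_d$ with independent gradients, and use $\theta_j=g_{x_j}$ as coordinates. With $\eta$ supported on these inputs, $F_\eta^{-1}$ can be any positive diagonal matrix $\operatorname{diag}(D_j)$. For an input $z$, take

$$
\gamma(x,1)=\mathbf 1\{x=z\}-\sum_j\partial_jg_z\,\mathbf 1\{x=x_j\},\qquad\gamma(x,2)=0 .
$$

Then $B_\gamma=\nabla^2g_z$, and (14) at $x=z$ reads

$$
\sum_{j,l}D_jD_l\,\partial_jg_z\,\partial_lg_z\,\partial_{jl}g_z=0\qquad\text{for all }D>0 .
$$

Every coefficient of this polynomial therefore vanishes, throughout the chart.

Suppose that $\partial_{jl}g_z\ne0$ on an open set. Then $\partial_jg_z\,\partial_lg_z=0$ there, so one factor vanishes on a smaller open set. On that set $\partial_{jl}g_z=0$, a contradiction. Hence every $g_z$ is affine in these coordinates. All the $B_\gamma$ vanish, and statement 1 follows as before. ∎
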